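# On the size of the validation set in SVM for functional data classification

Claude

*Autonomous unpublished manuscript*

**Abstract**

A functional Support Vector Machine (SVM) by projection is trained on $l$ of the $n$ available curves. The other curves select the dimension $d$, the kernel and the regularization parameter $C$, which ranges over an interval. We ask which splits make this procedure universally consistent. The condition $l/n\to0$ is always sufficient. It is also necessary when the linear kernel is among the candidates and the penalty on the dimension is $o(\sqrt d)$: the worst asymptotic excess error then has exact order $(\limsup l/n)^{1/2}$. Splits in fixed proportions also fail with a single Gaussian kernel when $C$ may be large. Each counterexample is one distribution, independent of $n$, whose curves can be as smooth as desired.

## Introduction

A common way to classify curves is to expand them on a Hilbert basis and to give the first $d$ coefficients to a multivariate method. Biau, Bunea and Wegkamp [1] proved that this is universally consistent for nearest neighbors when $d$ is selected on a validation set. Rossi and Villa [12] extended the approach to SVM. They select $C$ in a whole interval, which the path algorithm of [7] makes possible.

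This comes with a condition on the split. With $l$ training curves and $v=n-l$ validation curves, the theorem of [12] assumes $l\log v/v\to0$, so that almost all the data are set aside. The overview [16] states the same theorem with $l\log v/v\to+\infty$. This is presumably a misprint, but it is the statement one would like to have, since it covers the usual 50/50 or 80/20 splits. It is also plausible. Indeed, $C$ is a single real number and, in regression, tuning a parameter on which the fit depends in a Lipschitz way has a nearly parametric cost [5]. Which splits actually make the procedure consistent?

The closest results concern regularization paths. Gärtner, Jaggi and Maria [6] built data sets whose SVM path has exponentially many pieces, and Mairal and Yu [9] did the same for the Lasso. Recent works study the computational hardness of validation along the Lasso path [13] and the sample complexity of tuning across problem instances [11]. These are worst-case results at a given problem size. Inconsistency requires more: a single distribution whose *random* samples, at infinitely many sizes, have a path rich enough to fit a positive fraction of the validation labels. To our knowledge, no such distribution was known.

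This article constructs such distributions and deduces that the exact condition, under the assumptions of [12], is $l/n\to0$. Section 1 recalls the algorithm. Section 2 states the sufficient condition and its converses for the linear and Gaussian kernels. The proofs are given in section 3.

## 1 SVM classifiers for functional data

### 1.1 Definition

Let $\mathcal H$ be a Hilbert space with Hilbert basis $(e_i)_{i\ge1}$, and let $\mathcal P_d$ be the projection on the span of $e_1,\dots,e_d$, identified with $\mathbb R^d$. The data $(x_t,y_t)_{t\le n}$ are i.i.d. copies of a pair $(X,Y)\in\mathcal H\times\{-1,1\}$ with law $P$. We write $L\phi=\mathbb P(\phi(X)\ne Y)$ and $L^*=\inf_\phi L\phi$.

Let $K$ be a kernel on $\mathbb R^d$ with feature map $\psi$. The SVM with parameters $a=(d,K,C)$ is $\phi^a=\operatorname{Sign}f$, where $f(x)=\langle w,\psi(\mathcal P_dx)\rangle+b$ and $(w,b)$ minimizes
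$$\|w\|^2+C\sum_{t=1}^l\big(1-y_tf(x_t)\big)_+ .$$
Put $\theta=C/2$. A pair $(w,b)$ is optimal if and only if there are *multipliers* $\mu_t$ such that
$$w=\sum_t\mu_t\psi(\mathcal P_dx_t),\qquad \sum_t\mu_t=0,\qquad y_t\mu_t\begin{cases}=\theta&\text{if }y_tf(x_t)<1,\\ \in[0,\theta]&\text{if }y_tf(x_t)=1,\\ =0&\text{if }y_tf(x_t)>1.\end{cases}\tag{1}$$
The vector $w$ is unique. Multipliers that are valid for one solution are valid for all, so $b$ is unique as soon as $0<y_t\mu_t<\theta$ for some $t$.

### 1.2 Validation approach

**Algorithm 1** (from [12])

1. For all $d\ge1$, all $K\in\mathcal K_d$ and all real $C\in[0,C_d]$, compute the *candidate* $\phi^a$ on the first $l$ observations.
2. Compute its error rate $\hat L\phi^a$ on the last $v=n-l$ observations.
3. Return a candidate $\phi_n$ that minimizes $\hat L\phi^a+\lambda_d/\sqrt v$.

Ties, here and in the choice of $b$, are broken in any measurable way. We set
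$$\mathcal E(P)=\limsup_{n\to+\infty}\ (\mathbb EL\phi_n-L^*),\qquad \mathcal E=\sup_P\mathcal E(P),$$
where the supremum is over the laws for which $X$ is bounded. The algorithm is *universally consistent* if $\mathcal E=0$.

As in [16], a kernel is in **(Acv)** if, on every compact set, it is universal and the covering numbers of the feature image are $O(\epsilon^{-\nu})$ for some $\nu>0$. Steinwart [14] proved that the SVM with such a kernel is consistent for every compactly supported law on $\mathbb R^d\times\{-1,1\}$, provided that $lC\to+\infty$ and $C=O(l^{\beta-1})$ for some $0<\beta<1/\nu$. The value $C=(\log l)/l$ always qualifies.

## 2 Choosing the split

The following assumptions are made throughout.

**Assumptions on the parameters:** *$\mathcal K_d$ is a finite set of continuous kernels, at least one of which is in* **(Acv)**; *$1<C_d\le+\infty$; $\lambda_d\ge0$ and $\Lambda=\sum_d|\mathcal K_d|e^{-2\lambda_d^2}<+\infty$.*

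**Assumptions on the split:** *$l\to+\infty$ and $v\to+\infty$.*

We write $\rho=\limsup l/n$. The constants $c_0,\dots,c_3$ are positive and absolute.

### 2.1 A sufficient condition

The first result is a routine sharpening of the proof in [12].

**Theorem 1.** *We have $\mathcal E\le c_1\sqrt\rho$. In particular, Algorithm 1 is universally consistent if $l/n\to0$.*

Its proof treats the one-parameter path as if it filled the whole $(l+1)$-dimensional space of kernel expansions. Our main result is that this loses only a constant factor.

### 2.2 Linear kernel

**Theorem 2** (Exact condition on the split)**.** *Suppose that:*

**Assumption on the kernels:** *every $\mathcal K_d$ contains the linear kernel;*

**Assumption on the penalty:** *$\lambda_d=o(\sqrt d)$.*

*Then*
$$c_2\sqrt\rho\ \le\ \mathcal E\ \le\ c_1\sqrt\rho .$$
*In particular, Algorithm 1 is universally consistent if and only if $l/n\to0$.*

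The theorem applies, for instance, with the linear and a Gaussian kernel, $C_d=2$ and $\lambda_d=\sqrt{\log d}$. Thus the logarithm can be removed from the condition of [12], and nothing more can be gained. The statement printed in [16] is true when $l=o(n)$ and false for every other split.

### 2.3 Gaussian kernel

The failure is not specific to a non-universal kernel.

**Theorem 3.** *Suppose that:*

**Assumption on the kernels:** *every $\mathcal K_d$ contains the kernel $e^{-\gamma\|x-x'\|^2}$, for a fixed $\gamma>0$;*

**Assumption on the penalty:** *$\lambda_d=o(\sqrt d)$;*

**Assumption on the split:** *$l/n$ has a limit point $\rho_0\in(0,1)$.*

*Then there are finite numbers $\bar C_d$ and a law $P$, with $X$ bounded, such that*
$$\mathcal E(P)\ge c_3(1-\rho_0)\sqrt{\rho_0}$$
*whenever $C_d\ge\bar C_d$ for all $d$. This holds in particular when the entire path is searched.*

*Remark 1.* Smoothness does not help. In both counterexamples, $(|\langle X,e_i\rangle|)_{i\ge2}$ can be bounded by any prescribed positive sequence, by taking the numbers $\sigma_k$ of section 3.3 small enough. With the Fourier basis, the curves can thus be uniformly analytic.

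*Remark 2.* The continuum of values of $C$ is what causes the failure. Restrict $C$ to a finite set $\Gamma_n\subset(0,1]$ that contains $(\log l)/l$ and satisfies $\log|\Gamma_n|=o(v)$. Then every split is universally consistent, by the classical argument recalled in section 3.1.

*Remark 3.* The constants $c_2$ and $c_3$ are small and have not been optimized. We do not settle the case of purely Gaussian lists with bounded $(C_d)$, nor that of heavier penalties.

## 3 Proofs

### 3.1 Proof of Theorem 1

Condition on the training set and fix $(d,K)$. All candidates are signs of functions in the span of $1$ and the $K(\mathcal P_dx_t,\mathcal P_d\,\cdot)$, $t\le l$. These signs form a class of VC dimension at most $l+1$. Let $Z_{d,K}$ be the supremum of $L-\hat L$ over this class.

The chaining bound for VC classes gives $\mathbb EZ_{d,K}\le\Delta:=c_0\sqrt{(l+1)/v}$. The bounded difference inequality then gives, for $z\ge0$,
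$$\mathbb P\Big(Z_{d,K}>\Delta+\frac{\lambda_d+z}{\sqrt v}\Big)\le e^{-2\lambda_d^2}e^{-2z^2}$$
(see [3, Chapters 2–4] for both results). Sum over $(d,K)$, integrate in $z$ and use the definition of $\phi_n$. For every admissible $a=(d,K,C)$, we obtain
$$\mathbb EL\phi_n\le\mathbb EL\phi^a+\Delta+\frac{\lambda_d+\Lambda}{\sqrt v}.$$

Take $K\in$ **(Acv)** and $C=(\log l)/l$. By [14], $\mathbb EL\phi^a$ tends to the Bayes error of $(\mathcal P_dX,Y)$. This error tends to $L^*$ as $d\to+\infty$, by martingale convergence. If $\rho\le1/2$, then $\limsup\Delta\le c_0\sqrt{2\rho}$. Otherwise the bound $\mathcal E\le1$ suffices. ∎

For Remark 2, take the supremum over $C\in\Gamma_n$ only and use $\Delta=\sqrt{\log|\Gamma_n|/(2v)}$.

### 3.2 A path that visits every active set

The next lemma is a symmetric, nearly diagonal version of Murty's triangular complementarity example [10]; see [4] for another symmetric version. One parameter, $\alpha_0$, can activate any subset of $N$ constraints and leave the others strictly inactive. This is what makes the lemma usable with random samples, in which some constraints are missing.

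**Lemma 1.** *Let $N\ge1$, $0<\eta<1$ and $I=\{*,0,1,\dots,N\}$. There is a symmetric matrix $G$ indexed by $I$, with unit diagonal and $\sum_{i\ne j}|G_{ij}|\le\eta$, such that, for every $J\subset\{1,\dots,N\}$, some $\alpha=\alpha^J\in\mathbb R^I$ satisfies:*

- *$1<\alpha_0<2$ and $1<(G\alpha)_0<2$;*
- *$0<\alpha_*<3/2$ and $(G\alpha)_*=1$;*
- *$0<\alpha_j<\eta$ and $(G\alpha)_j=0$ for $j\in J$;*
- *$\alpha_j=0$ and $(G\alpha)_j>0$ for $j\in\{1,\dots,N\}\setminus J$.*

*Proof.* For $\epsilon>0$ and distinct $i,j\ge1$, set
$$G_{*0}=0,\qquad G_{*j}=\epsilon^j(1+2^{-j}),\qquad G_{0j}=-\epsilon^j,\qquad G_{ij}=2\epsilon^{|i-j|}.$$
Fix $J$. Start from $\zeta_N=2^{-N-1}$ and define, for $j=N,\dots,1$,
$$\beta_j^0=(2^{-j}-\zeta_j)\,\mathbb I_{\{j\in J\}},\qquad \zeta_{j-1}=\zeta_j+2\beta^0_j .$$
By induction, $0<\zeta_j<2^{-j}$ for all $j\ge0$. Take $\alpha_0=1+\zeta_0$ and look for $\alpha_j=\epsilon^j\beta_j$, with $\beta_j=0$ outside $J$. With all sums over $i\ge1$,
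$$(G\alpha)_*=\alpha_*+\sum_i\epsilon^{2i}(1+2^{-i})\beta_i,$$
$$\epsilon^{-j}(G\alpha)_j=(1+2^{-j})\alpha_*-\alpha_0+2\sum_{i<j}\beta_i+\beta_j+2\sum_{i>j}\epsilon^{2(i-j)}\beta_i .$$
At $\epsilon=0$, $\alpha_*=1$ and $\beta=\beta^0$, the right-hand sides are $1$ and $2^{-j}-\zeta_j-\beta_j^0$. The latter is zero on $J$ and positive elsewhere.

The required equalities form a linear system in $(\alpha_*,(\beta_j)_{j\in J})$. At $\epsilon=0$, its matrix is triangular with unit diagonal. Its solution is therefore continuous near $\epsilon=0$, and $(G\alpha)_0\to\alpha_0$. All the strict inequalities follow for small $\epsilon$. There are finitely many sets $J$, so one $\epsilon$ suits them all. ∎

### 3.3 From the path to the error of the selected classifier

Both counterexamples are built in stages, as is usual for lower bounds with a fixed distribution [2, Chapter 7]. They start from a number $s\in(0,1)$, an infinite set of sample sizes and a power of two $N=N(n)$ such that, along this set,
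$$N\to+\infty,\qquad sv/N\to m\in(0,+\infty).$$
*Stage $k$* concerns a sample size $n_k$ from this set. We put
$$N_k=N(n_k),\qquad d_k=3N_k+2,\qquad V_k=\operatorname{span}\{e_i:N_k<i\le d_k\},$$
and we omit the index $k$ when the stage is fixed.

#### 1 Form of the distribution

Let $U$ be uniform on $(0,1]$. The law $P$ is a mixture of three kinds of observations.

- *Probes* have probability $s$. Their curve is a fixed multiple of $e_1$ plus, for each $k$, a vector of $V_k$ that depends only on $\lceil N_kU\rceil$. Their label is independent of $U$ and has mean $\tau=1/(5\sqrt{1+m})$. The probes with $\lceil N_kU\rceil=j$ form *cell $j$* of stage $k$.
- *Atoms* are fixed curves with a nominal label $y$. Either $Y=y$ always, or $Y=y$ with probability $2/3$; in the second case, the atom is called a *pin*. Stage $0$ has finitely many atoms. Stage $k\ge1$ has $M_k$ atoms of probability $\omega_k$ each, where $M_k$ is determined by the earlier stages. One of them is called the *driver*.
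- *Gates* take the remaining probability and have label $+1$.

The gates will supply the constraints of Lemma 1, and the driver will turn $C$ into the parameter $\alpha_0$. The signs of $f$ on the probes will reveal the active set.

Set $n_0=d_0=1$. Given the earlier stages, put $\omega_k=2^{-k}/(50M_kn_{k-1})$. The atoms of positive stages thus have total probability at most $1/50$. Then choose $n_k>n_{k-1}$ so large that:

- $N_k\ge d_{k-1}$ and $l\omega_k\ge5$;
- $\lambda_d>\lambda_1+\sqrt{n_{k-1}}$ for all $d>N_k$, which is possible because $\lambda_d\to+\infty$;
- with probability at least $1-2^{-k}$, in both the training and validation sets, the count of each atom of stage $\le k$ with each label is between $0.99$ and $1.01$ times its expectation.

Let $E_k$ be the event that these count bounds hold and that no atom of a later stage is among the $n_k$ observations. Then $\mathbb P(E_k)\ge1-2^{1-k}$.

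These choices do not involve the curves themselves, which are specified later. Fix any $\sigma_k\in(0,2^{-k}]$. Every curve will have $|\langle X,e_1\rangle|\le1$, a component of norm at most $\sigma_k$ in each $V_k$, and no other component.

Two facts hold on $E_k$. First, suppose that $f=y$ at a pin of stage $\le k$, probability $\omega$ and nominal label $y$. Let $n^+$ and $n^-$ be its training counts with labels $y$ and $-y$. By (1), its total multiplier can be anything in $y\theta[-n^-,n^+-n^-]$, and both $n^-$ and $n^+-n^-$ exceed $0.3\,l\omega$. Hence
$$\text{the pin can take any total multiplier of absolute value at most }0.3\,\theta l\omega .\tag{2}$$
Moreover, its $n^+$ free multipliers can then be taken strictly inside their range.

Second, let $D$ be the training count of the driver of stage $k$. If $\theta=\alpha_0/D$ with $1<\alpha_0<2$, then
$$\theta l\omega_k\ge0.99,\qquad \theta l\ge49,\qquad \theta\le1/2.\tag{3}$$

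#### 2 Effect on the selection

**Lemma 2.** *Suppose that $\lambda_d=o(\sqrt d)$ and that:*

*(a) some classifier $\phi^*$ equals $+1$ on the probes and the gates, and gives every atom its nominal label;*

*(b) at each stage there is a set $A\subset\{1,\dots,N\}$, determined by the training set, with $\mathbb P(j\in A)\ge4/5$ for all $j$;*

*(c) on $E_k$, for every $J\subset A$, some candidate of dimension $d_k$ equals $-1$ on the cells of $J$ and $+1$ on the cells of $A\setminus J$, and agrees with $\phi^*$ on the gates and the atoms of stage $\le k$.*

*Then $\mathcal E(P)\ge sm(1+m)^{-3/2}/2100$.*

*Proof.* At stage $k$, a candidate with $d>N_{k+1}$ loses to every candidate with $d=1$, because of its penalty. The cells of successive stages are nested, so $\phi_n$ is constant on each cell of stage $k$, whatever kernel is selected. Let $F$ be the set of cells where $\phi_n=-1$. Since $\phi^*$ is optimal for each component of the mixture,
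$$L\phi_n-L^*\ge s\tau|F|/N.\tag{4}$$

Let $S_j$ be the sum of the validation labels in cell $j$. On $E_k$, no classifier makes fewer validation errors than $\phi^*$ on the gates and atoms. Compare $\phi_n$ with the candidate given by (c) for $J=\{j\in A:S_j<0\}$. On $E_k$, this yields
$$\sum_{j\in F}S_j\le v(\hat L\phi_n-\hat L\phi^*)\le-\sum_{j\in A}S_j^-+\sum_{j\notin A}S_j^++\lambda_{d_k}\sqrt v .$$
The sums are bounded by $v=O(N)$, the last term is $o(N)$, and $A$ is independent of $(S_j)$. Take expectations and apply the Cauchy–Schwarz inequality to the left-hand side:
$$\Big(\frac{\mathbb E|F|}{N}\,\mathbb ES_1^2\Big)^{1/2}\ge\tfrac45\mathbb ES_1^--\tfrac15\mathbb ES_1^+-o(1)=0.3\,\mathbb E|S_1|-0.5\,\mathbb ES_1-o(1).\tag{5}$$

The variable $S_1$ converges in law, and with all its moments, to the difference $S$ of two independent Poisson variables with means $m(1\pm\tau)/2$. Put $\xi=m/\sqrt{1+m}$. The even cumulants of $S$ equal $m$ and the odd ones equal $\xi/5$. Since $\xi^2\le m$,
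$$m\le\mathbb ES^2\le1.04\,m,\qquad \mathbb ES^4\le4m(1+m).$$
Hölder's inequality gives $\mathbb E|S|\ge(\mathbb ES^2)^{3/2}(\mathbb ES^4)^{-1/2}\ge\xi/2$. The right-hand side of (5) is thus at least $\xi/20-o(1)$, and
$$\liminf_k\frac{\mathbb E|F|}{N}\ge\frac{m}{416(1+m)}.$$
Inequality (4) concludes the proof. ∎

### 3.4 Proof of Theorem 2

Only the lower bound for $\rho>0$ remains. Let $s=1/25$, and let $N$ be the largest power of two not exceeding $\min(l,v)/50$. Then $2\le sv/N\le4n/l$. We can therefore work along sample sizes for which $sv/N\to m\in[2,4/\rho]$.

#### 1 Vectors of stage $k$

Apply Lemma 1 with $\eta=1/n$. The matrix $G$ is positive definite, so it is the Gram matrix of independent unit vectors $(a_i)_{i\in I}$ of $V_k$. Let $(a_i')$ be the dual basis of their span and put $q_j=\kappa a_0'-a_j'$. For small $\kappa>0$ and every $J$, the number
$$\Big\langle q_j,\sum_i\alpha_i^Ja_i\Big\rangle=\kappa\alpha_0^J-\alpha_j^J$$
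is negative if $j\in J$ and positive otherwise.

Given $J$ and a perturbation $r\in V_k$, set $u=r+\sum_i\tilde\alpha_ia_i$. Here $\tilde\alpha_i=\alpha_i^J$ for $i\notin J\cup\{*\}$, and the other coefficients solve
$$\langle a_*,u\rangle=1,\qquad\langle a_j,u\rangle=0\quad(j\in J).$$
This system is invertible, and $\tilde\alpha\to\alpha^J$ as $r\to0$. Hence there is $r_0\in(0,1]$ such that, for all $J$ and all $\|r\|\le r_0$:

- $0<\tilde\alpha_*<3/2$;
- $0<\tilde\alpha_j<\eta$ and $\langle q_j,u\rangle<0$ for $j\in J$;
- $\langle a_j,u\rangle>0$ and $\langle q_j,u\rangle>0$ for $j\in\{1,\dots,N\}\setminus J$.

In particular, $\|u\|\le6$. Let $p_j$ be a positive multiple of $q_j$ with norm at most $r_0/n$. We write $a_{k,i}$ and $p_{k,j}$ when the stage has to be shown.

#### 2 The distribution

Put $\delta_k=\sigma_k\omega_{k+1}/40$. The probes and the gates are, respectively,
$$\sum_k\delta_k\,p_{k,\lceil N_kU\rceil}\qquad\text{and}\qquad e_1+\sum_k\delta_k\,a_{k,\lceil N_kU\rceil}.$$
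Stage $0$ has two pins at $\pm e_1$, with nominal labels $\pm1$ and probability $0.45$ each. The atoms of stage $k\ge1$ all have nominal label $+1$. They are:

- the driver $\frac12e_1+\delta_ka_{k,0}$, which has a deterministic label;
- a pin at $(1-10\delta_k^2)e_1+10\delta_ka_{k,*}$, called the *gauge*;
- if $k\ge2$, a pin at $e_1+\sigma_{k-1}e_i$ for each $e_i\in V_{k-1}$, called a *lock*.

The locks are too rare to be seen at stage $k-1$. Afterwards, they force $w$ to vanish on $V_{k-1}$, so that the same probes and gates can be used again.

Condition (a) holds with $\phi^*=-1$ at $-e_1$ only. Let $A$ be the set of values of $\lceil NU\rceil$ taken by the training gates. The gates have probability at least $1/25$, so $\mathbb P(j\in A)\ge1-e^{-2}>4/5$. This is (b).

#### 3 Solution of the SVM

Work on $E_k$ and fix $J\subset A$. Use the linear kernel in dimension $d_k$, with $\theta=\alpha_0^J/D$. By (3), $C=2\theta\le1$ is admissible. Let $r=\theta\sum y_tp_{j(t)}$, where the sum runs over the training probes and $j(t)$ is the cell of $x_t$. Then $\|r\|\le r_0$, and we take the corresponding $u$. We claim that the solution is
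$$w=e_1+\delta_ku,\qquad b=0.$$
The values of $f$ and the multipliers are as follows.

| Observations | Value of $f$ | Multipliers |
|---|---|---|
| probes of cell $j$ | $\delta_k^2\langle p_j,u\rangle\in(-1,1)$ | $\theta y_t$ |
| drivers, and gauges of earlier stages | in $(0,1)$ | $\theta y_t$ |
| gates with index $j\in J$ | $1$ | $\tilde\alpha_j$ for one of them, $0$ for the others |
| other gates | $>1$ | $0$ |
| gauge of stage $k$ | $1$ | $\tilde\alpha_*/10$ in total |
| locks | $1$ | chosen below |
| pins at $\pm e_1$ | $\pm1$ | chosen below |

The third row is possible because $J\subset A$ and $\tilde\alpha_j<1/n<\theta$. The fifth is possible by (2) and (3). The component of $\sum_t\mu_t\mathcal P_{d_k}x_t$ in $V_k$ is then
$$\delta_k\Big(r+\theta Da_0+\sum_{j\in J}\tilde\alpha_ja_j+\tilde\alpha_*a_*\Big)=\delta_ku .$$

Next, let $e_i\in V_h$ with $h<k$. The observations other than its lock contribute at most $10\delta_h\theta l$, in absolute value, to the $i$th coordinate. The lock cancels this with a total multiplier of absolute value at most $10\delta_h\theta l/\sigma_h=\theta l\omega_{h+1}/4$, which (2) allows.

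Finally, let $T_0=\sum\mu_t$ and $T_1=\sum\mu_t\langle x_t,e_1\rangle$, where the sums exclude the pins at $\pm e_1$. They have at most $0.109\,l$ terms, each bounded by $\theta$. Give the pins at $e_1$ and $-e_1$ the total multipliers
$$\tfrac12(1-T_0-T_1)\qquad\text{and}\qquad\tfrac12(-1-T_0+T_1).$$
Both are at most $\frac12+0.109\,\theta l\le0.135\,\theta l$ in absolute value, by (3), so (2) allows them. The first coordinate of $\sum_t\mu_tx_t$ is now $1$, and $\sum_t\mu_t=0$.

Thus (1) holds. Some multipliers are strictly inside their range, so the solution is unique. The table shows that it satisfies (c). Since $2\le m\le4/\rho$, we have $m(1+m)^{-3/2}\ge\frac23\sqrt{\rho/5}$, and Lemma 2 concludes the proof. ∎

### 3.5 Proof of Theorem 3

At small distances and for large $C$, a Gaussian SVM behaves like a linear one [8]. We use this around many base points at once, each of which acquires its own offset. Here $K$ is the Gaussian kernel. Its feature map $\psi$ is differentiable [15, Lemma 4.34].

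Let $s=1/240$, and let $N$ be the largest power of two not exceeding $l/12$. We can work along sample sizes for which
$$\frac{sv}N\to m\in\Big[\frac{1-\rho_0}{20\rho_0},\frac{1-\rho_0}{10\rho_0}\Big].$$
Then $1+m\le1/\rho_0$, so $m(1+m)^{-3/2}\ge(1-\rho_0)\sqrt{\rho_0}/20$. It remains to satisfy the conditions of Lemma 2.

#### 1 The distribution

The probes and the gates are, respectively,
$$-e_1+\sum_kp_{k,\lceil N_kU\rceil}\qquad\text{and}\qquad e_1+\sum_k\delta_kz_{k,\lceil2N_kU\rceil},$$
where the vectors $p_{k,j},z_{k,i}\in V_k$ and the numbers $\delta_k>0$ are defined by induction. Stage $0$ has one pin at the origin, with nominal label $+1$ and probability $1/4$.

At stage $k$, the gates with index $\lceil2NU\rceil=i$ have a common projection $\bar x_i$ on the first $d_{k-1}$ coordinates, called their *base*. Put $\bar x_*=\bar x_0=0$. All these points have norm at most $2$, so $K(\bar x_i,\bar x_j)\ge e^{-16\gamma}$.

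Apply Lemma 1 with $2N$ in place of $N$ and $\eta=e^{-16\gamma}/n$. The matrix with entries $G_{ij}/(2\gamma K(\bar x_i,\bar x_j))$ is strictly diagonally dominant. It is therefore the Gram matrix of a basis $(z_i)_{i\in I}$ of $V_k$. Let $a_i$ be the derivative of $\psi$ at $\bar x_i$ in the direction $z_i$. Since the bases are orthogonal to $V_k$, differentiating $K$ gives
$$\langle a_i,a_j\rangle=G_{ij},\qquad\langle a_i,\psi(x)\rangle=2\gamma K(\bar x_i,x)\langle z_i,x\rangle.\tag{6}$$
Let $(z_i')$ be the dual basis of $(z_i)$. Take for $p_j$ a positive multiple of $z'_{2j}-z'_{2j-1}$ with norm at most $\sigma_k$.

The atoms of stage $k$ are:

- a pin with nominal label $+1$ at each gate base (there are $2N_{k-1}$ of these, or one if $k=1$);
- the driver $-\delta_kz_0$ and the *gauge* $-2\delta_kz_*$, both with deterministic label $-1$.

The number $\delta_k$ is chosen at the end, subject to $2\delta_k\|z_i\|\le\sigma_k$ for all $i$.

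The drivers and gauges are the only nonzero curves orthogonal to $e_1$, so (a) holds. Let $A$ be the set of $j$ such that the training set contains gates with indices $2j-1$ and $2j$, and no probe of cell $j$. The gates have probability at least $1/2$, so
$$\mathbb P(j\notin A)\le2e^{-3}+sl/N\le1/5.$$
This is (b).

#### 2 The limit problem

Fix a training configuration (kinds, indices and labels at stage $k$) compatible with $E_k$, and a set $J\subset A$. Let $\alpha$ be given by Lemma 1 for the set
$$J'=\{2j-1:j\in J\}\cup\{2j:j\in A\setminus J\}.$$
Put $W_0=\sum_i\alpha_ia_i$ and $\theta=\alpha_0/D$. By (6), the function $\langle W_0,\psi(\cdot)\rangle$ is negative on the projected cells of $J$, positive on those of $A\setminus J$, and zero on the other cells. It also vanishes at every point orthogonal to $V_k$.

Regard $\delta=\delta_k$ as a variable. Each projected training curve is $\bar x(t)+\delta z(t)$, where $\bar x(t)$ and $z(t)$ do not depend on $\delta$. Here $z(t)$ is $z_i$ for a gate, $-z_0$ for the current driver, $-2z_*$ for the current gauge, and $0$ otherwise. Let $g_t$ be $a_i$, $-a_0$, $-2a_*$ or $0$ accordingly, and let $\mathcal B$ be the finite set of the points $\bar x(t)$. The cells of $A$ contain no training probe, so
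$$\langle W_0,\psi(\bar x)\rangle=0\qquad\text{for all }\bar x\in\mathcal B.\tag{7}$$

Consider the problem with one free offset for each point of $\mathcal B$:
$$\Phi\big(W,(b_{\bar x})\big)=\|W\|^2+2\theta\sum_t\Big(1-y_t\big(b_{\bar x(t)}+\langle W,g_t\rangle\big)\Big)_+ .$$
Its optimality conditions are those of (1), with $W=\sum_t\mu_tg_t$ and one zero-sum condition for each point of $\mathcal B$.

Take $W=W_0$, with offset $1$ at the origin and at the gate bases. The conditions are met as follows.

- The driver has value $1-(G\alpha)_0\in(-1,0)$ and total multiplier $-\theta D=-\alpha_0$.
- The gauge has value $-1$ and takes the total multiplier $-\alpha_*/2$. This is allowed because its count is at least $0.98D$ and $\theta D>1$.
- A gate with index $i$ has value $1+(G\alpha)_i\ge1$. For each $i\in J'$, one such gate takes the multiplier $\alpha_i<\theta$. All other gates take $0$.
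- The pin at the origin balances a total of absolute value less than $3$. The pin at a gate base balances a total of at most $2N\eta\le1/6$. Both are allowed by (2) and (3).

The other points of $\mathcal B$ are probes or earlier atoms. Their terms in $\Phi$ do not involve $W$, and their offsets are optimized separately.

Hence $W_0$ is optimal, and the optimal offset at the origin and at each gate base is unique and equal to $1$. At an earlier atom with nominal label $y$, that label has a strict majority, so every optimal offset satisfies $yb_{\bar x}\ge1$.

#### 3 Passage to the limit

Let $C=2\theta/\delta^2$. For any $(w,b)$ with decision function $f$, put $W=\delta w$. Then
$$f(\bar x+\delta z)=f(\bar x)+\Big\langle W,\frac{\psi(\bar x+\delta z)-\psi(\bar x)}{\delta}\Big\rangle.\tag{8}$$
So $\delta^2$ times the SVM objective equals $\Phi\big(W,(f(\bar x))\big)+\|W\|\,o(1)$ as $\delta\to0$, uniformly in $(w,b)$.

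Since $K$ is strictly positive definite, some $w_1$ interpolates a family of optimal offsets on $\mathcal B$. By (7), the rescaled objective at $(W_0/\delta+w_1,0)$ tends to $\min\Phi$. Consequently, for any choice of SVM solutions, $W$ stays bounded and $\Phi\big(W,(f(\bar x))\big)\to\min\Phi$.

Now $\Phi-\min\Phi\ge\|W-W_0\|^2$, so $W\to W_0$. The function $\Phi(W_0,\cdot)$ is a sum of convex piecewise affine functions of one offset each. Hence each $f(\bar x)$ approaches its set of optimal values.

Together with (8), this shows that, for small $\delta$, the sign of $f$ agrees with $\phi^*$ on the atoms of stage $\le k$ and on all the gates. This includes the gates absent from the training set, since every gate base is in $\mathcal B$.

Moreover, $\delta b=\delta f(0)-\langle W,\psi(0)\rangle\to0$, by (7). A projected probe $x$ does not depend on $\delta$, so
$$\delta f(x)\to\langle W_0,\psi(x)\rangle .$$
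For small $\delta$, the classifier therefore equals $-1$ on the cells of $J$ and $+1$ on those of $A\setminus J$.

There are finitely many training configurations and sets $J$, so one value $\delta_k>0$ suits them all. Later stages do not affect the first $d_k$ coordinates. By (3), the values of $C$ used are at most $\delta_k^{-2}$. Condition (c) thus holds with $\bar C_{d_k}=\delta_k^{-2}$, and $\bar C_d=1$ for the other $d$. Lemma 2 concludes the proof. ∎
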